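# A PHASE TRANSITION IN QUICKEST SEARCH OVER CORRELATED SEQUENCES WITH RARE ANOMALIES AND MANY MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordered set of data sequences is searched for one abnormal sequence. Abnormal sequences occur in Markov runs that start with probability $\epsilon_0$ and have mean length $1/q$. They share one of $M$ candidate distributions, each at divergence $D$ from the normal one. This paper considers the regime in which $M\to\infty$, $\epsilon_0\le 1/M$, and $a=q\log M/D$ is bounded away from zero. For equally likely candidates whose likelihood ratios are pairwise independent and have a common light-tailed law, the least average delay at error probability $\alpha\to0$ is shown to be asymptotic to
$$\frac{\Psi(a)}{\epsilon_0}+\frac{\log(1/\alpha)}{D}.$$
The function $\Psi$ is explicit. It equals $e^a$ for $a\le1$ and then grows only linearly. A periodic *stop-and-go* strategy achieves this delay for every family with divergences at least $D$ and bounded log-likelihood variances. For the pairwise independent families, when $a$ converges and the second term is negligible, the myopic switching rule of Heydari, Tajer and Poor has delay asymptotic to $e^a/\epsilon_0$. In this setting it is first-order optimal exactly when $\lim a\le1$, and it loses a factor exponential in $a$ beyond that point.

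***Index Terms***— Quickest search, correlated sequences, model uncertainty, lower bound, phase transition.

## 1. INTRODUCTION

When anomalies are rare, a search through a large data set spends most of its measurements on normal data. Its delay then depends mainly on how it moves through the data, rather than on how it confirms its final choice. Quickest search, formalized in [1], studies this question for data streams that are examined one after another. Markov dependence among the streams is treated in [2].

Heydari, Tajer and Poor [3] combine Markov dependence with an abnormal distribution that is known only to belong to a finite set. Their strategy leaves a sequence whenever the next one is more likely to be abnormal. They show that it is first-order optimal as the error probability vanishes with all other parameters fixed. In that limit, neither the dependence nor the number of candidates affects the leading term.

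This paper determines how far that strategy can be improved when anomalies are rare and candidates are many, so that both features affect the leading term. In the hardest models, about $\log M/D$ samples from a run of abnormal sequences are needed before the run can be noticed at all. The observer must therefore decide where to spend samples without useful feedback. If the mean run length is at least $\log M/D$, it is best to take one sample from each sequence. Otherwise it is best to alternate rapid scanning with long pauses at regular intervals. The myopic rule almost never pauses before it has noticed a run. The results are a lower bound for all adaptive strategies, a strategy that matches its constant, and the asymptotic delay of the myopic rule.

Among other studies, [4] bounds the search delay to within constant factors for independent sequences with known distributions, and [5] treats unknown parameters up to logarithmic factors. Composite hypotheses are studied in [6] as the error probability vanishes, and [7] considers an anomaly whose state is Markov in time. Stop-and-go motion is a familiar idea in intermittent search [8], where it is usually optimized within a prescribed family of motions. Here it is shown to be optimal among all schedules. The proofs also use three established tools: the truncated second-moment method [9], and window-limited likelihood tests and change-of-measure delay bounds as in [10].

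## 2. PROBLEM FORMULATION

### 2.1. Data Model

Consider sequences $\mathcal X^1,\mathcal X^2,\dots$, and let $T_i=1$ if $\mathcal X^i$ is abnormal and $T_i=0$ otherwise. The states form a Markov chain with $T_0=0$ and
$$\mathbb P(T_{i+1}=1\mid T_i=j)=\epsilon_j,\qquad j\in\{0,1\}.$$
Set $q=1-\epsilon_1\in(0,1]$. A *run* is a maximal block of consecutive abnormal sequences. Its length is at least $z$ with probability $\epsilon_1^{z-1}$.

An index $\theta\in\{1,\dots,M\}$ is drawn once, independently of the states. Given $\theta$ and the states, all samples are independent. They have law $F_0$ in normal sequences and law $F_\theta$ in abnormal ones. The densities $f_0,\dots,f_M$ have a common support, and $L_k=f_k/f_0$. Two classes of models are used, with fixed constants $D,V>0$.

**(C1)** Under $F_k$, the variable $\log L_k$ has mean at least $D$ and variance at most $V$, for every $k$. The prior of $\theta$ is arbitrary.

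**(C2)** The prior is uniform, and $L_1,\dots,L_M$ are pairwise independent under $F_0$. Under $F_k$, the variable $\log L_k$ has a law that does not depend on $k$ or $M$. This law has mean $D$, and its moment generating function is finite near zero.

Models in (C2) satisfy (C1) for a suitable $V$. One example is a shift in one of $M$ sensors: $F_0=\mathcal N(0,I_M)$ and $F_k=\mathcal N(\sqrt{2D}\,\boldsymbol e_k,I_M)$, with $V=2D$. A real-valued example has $f_0=1$ on $[0,1]$ and $f_k$ equal to $1$ plus half of the $k$th nonconstant Walsh function.

### 2.2. Sampling Model

At time $t$, the sample $Y_t$ is taken from sequence $s_t$, where $s_0=0$ and $s_1=1$. Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$ and an independent random seed. Based on $\mathcal F_t$, a strategy takes one of three actions:

- *Detection:* stop and declare $s_t$ abnormal.
- *Observation:* set $s_{t+1}=s_t$.
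- *Exploration:* set $s_{t+1}=s_t+1$.

The stopping time is denoted by $\tau$. With $\pi_t=\mathbb P(T_{s_t}=1\mid\mathcal F_t)$, the switching rule of [3], called *myopic* here, explores if and only if
$$\pi_t<\frac{\epsilon_0}{q+\epsilon_0}. \tag{1}$$

### 2.3. Problem Formulation

Let $\mathsf{P_e}=\mathbb P(T_{s_\tau}=0)$ and $\mathsf{AD}=\mathbb E\tau$. Let $\mathsf{AD}^*(\alpha)$ be the infimum of $\mathsf{AD}$ over all strategies with $\mathsf{P_e}\le\alpha$. Logarithms are natural. Define
$$n=\frac{\log M}{D},\qquad a=qn .$$
Thus $a$ compares the number of samples needed to resolve the model uncertainty with the mean run length. All limits are taken in the regime
$$M\to\infty,\qquad \epsilon_0\le 1/M,\qquad \liminf a>0,\qquad \alpha\to0. \tag{2}$$
This regime includes every fixed $\epsilon_1<1$, in which case $a\to\infty$.

## 3. QUICKEST SEARCH ALGORITHM

We begin with a deterministic problem. A *sweep* takes $d_i\ge1$ samples from sequence $i$. Suppose that a run is noticed once it has received $m$ samples. A run starting at $i$ is then noticed if and only if its length is at least
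$$y_i=\min\{z\geq 1: d_i+\dots+d_{i+z-1}\ge m\}.$$
If $G(z)$ is the probability that a run has length at least $z$, this happens with probability $G(y_i)$. Define
$$R_m=\max_{1\le b\le \ell\le m}\ \frac{b\,G(b)+\sum_{z=b+1}^{\ell}G(z)}{m+\ell-b}. \tag{3}$$
The $(b,\ell)$ *stop-and-go sweep* takes $m-b+1$ samples from every $\ell$th sequence and one sample from each of the others. The next lemma shows that such a sweep is exactly optimal, for any run-length distribution.

**Lemma 1** *Let $G$ be the tail function of any distribution on the positive integers. For all positive integers $d_1,\dots,d_N$, extended by $d_i=1$ for $i>N$,*
$$\sum_{i=1}^N G(y_i)\le R_m\sum_{i=1}^N d_i. \tag{4}$$
*If $(b,\ell)$ attains the maximum in (3), then the stop-and-go sweep satisfies $\sum G(y_i)\ge R_m\sum d_i$ over any $\ell$ consecutive sequences.*

From now on, $G(z)=\epsilon_1^{z-1}$. Define
$$\Psi(a)=\begin{cases}e^a, & 0<a\le1,\\[2pt] e^\beta/\beta, & a>1,\ \text{ where }\beta\in(0,1)\text{ solves }\ 1/\beta+\log\beta=a.\end{cases} \tag{5}$$
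This function is continuous. It satisfies $\Psi(a)<e^a$ for $a>1$, and $\Psi(a)=a+\log a+1+o(1)$ as $a\to\infty$.

**Lemma 2** *In regime (2), if $m\sim n$, then $R_m\sim1/\Psi(a)$.*

When $a\le 1$, the limiting optimal sweep never pauses. For fixed $a>1$, it scans about $(\beta-\log\beta)/q$ sequences and then pauses for about $(1-\beta/a)n$ samples.

To turn this sweep into a search strategy, set $m=\lceil n+n^{2/3}\rceil$ and $h=\log\big(Mn^2/(\alpha\epsilon_0)\big)$. The strategy $S^*$ has two parts.

- *Sweep.* Follow the stop-and-go sweep that attains (3). After each sweep sample, starting with the $m$th, raise a flag if the product of $L_k$ over the last $m$ sweep samples is at least $Mn^2$ for some $k$.
- *Test.* At a flag, suspend the sweep and take fresh samples from the current sequence. Let $U_j$ be the largest of the $M$ log-likelihood ratios of the first $j$ fresh samples. Stop the search if $U_j\ge h$. Otherwise, resume the sweep if $j\ge m$ and $U_j<jD/2$.

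Test samples are not reused. The strategy needs $O(M)$ operations per sample and no dynamic programming.

**Theorem 1** *Consider regime (2).*

*(i) Uniformly over models satisfying (C1), the strategy $S^*$ has $\mathsf{P_e}\le\alpha$ for large $M$, and*
$$\mathsf{AD}\le(1+o(1))\Big(\frac{\Psi(a)}{\epsilon_0}+\frac{\log(1/\alpha)}{D}\Big).$$

*(ii) Under (C2), no strategy does better to first order:*
$$\mathsf{AD}^*(\alpha)\sim\frac{\Psi(a)}{\epsilon_0}+\frac{\log(1/\alpha)}{D}. \tag{6}$$

In particular, when $V\ge2D$, the right side of (6) is asymptotically the worst-case optimal delay over (C1). The first abnormal sequence has mean index $1/\epsilon_0$. Hence $\Psi(a)$ is the slowdown of the search phase relative to an observer who recognizes an abnormal sequence from a single sample.

The same formula applies to the Bayesian cost of [3]. Let $B=\Psi(a)/\epsilon_0+\log(1/c)/D$, and suppose that $cB\to0$. Then, under (C2),
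$$\inf\,(\mathsf{P_e}+c\,\mathsf{AD})\sim cB.$$
The upper bound is part (i) with $\alpha=c$. The lower bound is part (ii) with $\alpha=2cB$, since $\log B=o(B)$.

The next theorem compares the myopic rule with this benchmark.

**Theorem 2** *Assume (C2) and (2), let $a\to a_*\in(0,\infty)$, and let switching follow (1).*

*(i) Every stopping rule with $\mathsf{P_e}\to0$ has $\mathsf{AD}\ge(1-o(1))\,e^{a_*}/\epsilon_0$.*

*(ii) If $\epsilon_0\log(1/\alpha)\to0$, then $\tau=\inf\{t:\pi_t\ge1-\alpha\}$ has $\mathsf{P_e}\le\alpha$ and $\mathsf{AD}\sim e^{a_*}/\epsilon_0$.*

In the setting of part (ii), the myopic rule is therefore first-order optimal if and only if $a_*\le1$. Otherwise its delay is larger than the optimum by the factor $e^{a_*}/\Psi(a_*)$, and no choice of stopping thresholds removes the loss. This factor is about $1.7$ at $a_*=2$, about $18.5$ at $a_*=5$, and more than $1600$ at $a_*=10$. There is no conflict with the optimality theorem of [3], which concerns a limit where the second term of (6) dominates.

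## 4. CONCLUSION

We have determined the first-order optimal delay of linear search for rare Markov runs with many pairwise independent candidate models. The optimal motion changes when $\log M/D$ exceeds the mean run length. Below this point, continuous scanning is optimal, and so is the myopic rule when confirmation is inexpensive. Above it, scheduled pauses replace an exponential cost in $a$ by a linear one. The lower bound uses $\epsilon_0\le1/M$ to rule out combining weak evidence from different runs. The optimal constant for more frequent anomalies is left open.

## APPENDIX A. PROOF OF LEMMA 1

Consider first the stop-and-go sweep. If the first pause at or after $i$ is at sequence $i+r-1$, then $y_i\le\max(r,b)$. Over one period, $r$ takes each value $1,\dots,\ell$ once, and $m+\ell-b$ samples are used. This proves the second claim.

Write $R=R_m$. The choices $b=\ell=1$ and $b=\ell=m$ give $R\ge1/m$ and $R\ge G(m)$. Set
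$$\varphi(z)=(G(z)-R)_+,\qquad c_z=\varphi(z)-\varphi(z+1)\ge0,\qquad x_z=\frac1R\sum_{j\ge z}jc_j .$$
Then $\varphi(m)=0$, and $x_z$ is nonincreasing in $z$.

We claim that $x_z\le m-z$ for $z\le m$. This is clear if $\varphi(z)=0$. Otherwise, let $\ell<m$ be the last index with $\varphi(\ell)>0$. Summation by parts and (3) give
$$Rx_z=zG(z)+\sum_{j=z+1}^{\ell}G(j)-R\ell\le R(m-z).$$

Let $W_i=\sum_{j<i}(d_j-1)$. Call $(i,z)$ *admissible* if $i\le N$ and $y_i\le z<m$. For such a pair, $W_{i+z}-W_i\ge m-z\ge x_z$. Hence
$$I_{i,z}=(W_i+x_{z+1},\,W_i+x_z]\subset(W_i,W_{i+z}]\subset(0,W_{N+1}].$$
The length of $I_{i,z}$ is $zc_z/R$. Summing over admissible pairs,
$$\sum_{i\le N}\varphi(y_i)=\sum_{(i,z)}c_z=R\int_0^{W_{N+1}}\sum_{(i,z)}\frac{\mathbb 1\{x\in I_{i,z}\}}{z}\,dx. \tag{7}$$

Fix $x$, and let $j$ satisfy $W_j<x\le W_{j+1}$. Each $i$ has at most one admissible $z=z(i)$ with $x\in I_{i,z}$, and then $i\le j<i+z(i)$. Moreover, $z(i)$ is nondecreasing in $i$, because $x-W_i$ is nonincreasing.

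Let $i_0$ be the smallest contributing index. At most $j-i_0+1\le z(i_0)$ indices contribute, and each contributes at most $1/z(i_0)$. The integrand in (7) is therefore at most one. It follows that
$$\sum_{i\le N}G(y_i)\le RN+RW_{N+1}=R\sum_{i\le N}d_i. \qquad\blacksquare$$

## APPENDIX B. PROOF OF LEMMA 2

By passing to subsequences, assume that $a\to x\in(0,\infty]$.

Suppose that $x=\infty$. The numerator in (3) is at most $1/q$, so $R_m\le1/(qm)$. The choice $b=1$, $\ell=\lceil\sqrt{m/q}\,\rceil$ gives $(1-o(1))/(qm)$. Since $\Psi(a)\sim a$, the claim follows.

Suppose that $x<\infty$. Then $q\to0$. With $u=qb$ and $v=q\ell$, uniform convergence gives
$$R_m\to\max_{0\le u\le v\le x}\frac{(1+u)e^{-u}-e^{-v}}{x+v-u}.$$
Put $\rho=1/\Psi(x)$. It suffices to show that
$$\Theta(u,v)=(1+u)e^{-u}-e^{-v}-\rho(x+v-u)$$
has maximum zero on this triangle. Its partial derivatives are $\rho-ue^{-u}$ and $e^{-v}-\rho$.

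If $x\le1$, both derivatives are nonnegative, and $\Theta(x,x)=0$.

If $x>1$, take $\beta$ from (5) with $a=x$, and let $\lambda=-\log\rho=\beta-\log\beta$. Then $\beta<1<\lambda<x$, where the last inequality is $\sinh w>w$ for $w=-\log\beta$. Direct substitution gives $\Theta(\beta,\lambda)=0$. On $[0,\lambda]$, the function $\rho-ue^{-u}$ changes sign only at $\beta$, from positive to negative. Thus, for $u\le\lambda$,
$$\Theta(u,v)\le\Theta(u,\lambda)\le\Theta(\beta,\lambda)=0 .$$
For $u>\lambda$, we have $\Theta(u,v)\le\Theta(u,u)=ue^{-u}-\rho x\le\Theta(\lambda,\lambda)\le0$. $\blacksquare$

## APPENDIX C. PROOF OF THEOREM 1(i)

Throughout the remaining proofs, (2) gives $1/q=O(n)$, $\Psi(a)=O(n)$, and $n^C\epsilon_0\to0$ for every constant $C$. We also use Lorden's bound [11]: a random walk whose increments have mean $d>0$ and variance at most $V$ reaches a level $x\ge0$ in expected time at most $x/d+1+V/d^2$.

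*Individual flags and tests.* A window of $m$ normal samples is flagged with probability at most $n^{-2}$, by Markov's inequality and a union bound. A window of $m$ abnormal samples is flagged with probability $1-O(n^{-1/3})$, by Chebyshev's inequality.

On a normal sequence, $\mathbb P(U_j\ge jD/2)\le Me^{-jD/2}$, so a test has mean length $O(n)$. By the maximal inequality for likelihood ratios, it stops the search with probability at most $Me^{-h}$.

On an abnormal sequence, a test has mean length at most $h/D+O(1)$. It resumes the sweep with probability $O(1/n)$, by Kolmogorov's inequality on the ranges $2^im\le j\le2^{i+1}m$.

*Length of the sweep.* Start from a normal sequence, relabeled $0$. Let $I$ be the starting index of the first later run that receives at least $m$ sweep samples, and let $S=\sum_{i=1}^Id_i\geq I$. Both have finite means. The Markov property gives
$$1=\sum_{i\geq 1}\mathbb P(I=i)=\epsilon_0\sum_{i\geq 1}G(y_i)\,\mathbb P(I\ge i,\ T_{i-1}=0).$$
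Runs before $I$ have length less than $m$, and their expected number is at most $\epsilon_0\mathbb EI$. Hence $\sum_i\mathbb P(I\ge i,T_{i-1}=1)\le m\epsilon_0\mathbb ES$. A period of the sweep has at most $2m$ samples, so Lemma 1 yields
$$1/\epsilon_0\ge R_m(\mathbb ES-2m)-m\epsilon_0\mathbb ES.$$
By Lemma 2 and $R_m\ge1/m$, we obtain $\mathbb ES\le(1+o(1))\Psi(a)/\epsilon_0$.

Count time in sweep samples. Put $t_0=0$, and let $t_r$ be the first time at or after $t_{r-1}+m$ at which the last $m$ samples are all abnormal. Either $t_r=t_{r-1}+m$, or a normal sequence is reached within $m$ samples of $t_{r-1}$. Therefore
$$\mathbb E(t_r-t_{r-1})\le(1+o(1))\Psi(a)/\epsilon_0+3m.$$
Given the states and $\theta$, the times $t_r$ are fixed. At each of them, independently, a flag and a successful test occur with probability $1-o(1)$. The total number $N$ of sweep samples thus satisfies $\mathbb EN\le(1+o(1))\Psi(a)/\epsilon_0$.

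*Total cost of the tests.* Each test on an abnormal sequence ends the search with probability $1-o(1)$. These tests therefore have total expected length at most
$$(1+o(1))h/D=(1+o(1))\log(1/\alpha)/D+o(1/\epsilon_0).$$

A test on a normal sequence follows either an entirely normal window or one of the $m$ sweep samples after the end of a run. The expected number of runs reached is at most $\epsilon_0\mathbb EN$. Hence the expected number of such tests is at most $(n^{-2}+m\epsilon_0)\mathbb EN$, and their total expected length is $o(\mathbb EN)$.

Finally, $\mathsf{P_e}\le Me^{-h}\,\mathbb EN=O(\alpha/n)$. $\blacksquare$

## APPENDIX D. PROOF OF THEOREM 1(ii)

Only the lower bound remains. Fix a strategy with $\mathbb E\tau<\infty$, and extend its switching rule beyond $\tau$. Define
$$\xi_t=s_t-s_{t-1},\qquad \Lambda_k(u,t)=\prod_{j=u}^tL_k(Y_j).$$
Let $\mathbb Q$ and $\mathbb P_k$ denote the laws under which all samples come from $F_0$ and $F_k$, respectively. Given $\theta=k$ and the states, the density of the data on $\mathcal F_t$ with respect to $\mathbb Q$ is $\prod_{j\le t}L_k(Y_j)^{T_{s_j}}$.

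A run is *entered* at time $u$ if $T_{s_{u-1}}=0$ and $T_{s_u}=1$. Given the past, this has probability at most $\epsilon_0$. The samples then taken from the run form an initial segment of a fresh i.i.d. sequence with law $F_\theta$.

In this appendix, set
$$m=\lfloor n-n^{2/3}\rfloor,\qquad\Gamma=Me^{-Dn^{2/3}/2},\qquad\kappa=\mathbb P_k\Big(\max_{j\le m}\Lambda_k(1,j)>\Gamma\Big).$$
Chernoff's bound gives $\kappa\le\exp(-\Omega(n^{1/3}))$.

Let $\nu$ be the first time $t$ at which the current sequence is abnormal and its run, entered at $u$, satisfies $t-u+1=m$ or $\Lambda_\theta(u,t)>\Gamma$. For an integer $1\le H\le n^2/\epsilon_0$, define
$$\sigma=\min(\tau,\nu,H),\qquad g_u=\xi_u\,\epsilon_1^{\,s_{u+m-1}-s_u}.$$

**Lemma 3** *Under (C2) and (2), uniformly over strategies and $H$,*
$$1-\mathsf{P_e}\le(1+o(1))\,\epsilon_0\,\mathbb E\sum_{u=1}^{\sigma}g_u+\frac{\mathbb E\sigma}{H}+o(1). \tag{8}$$

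*Proof. Step 1: a second-moment bound for the past.* Define $A_k(t)$ by
$$\mathbb P(E,\ \nu>t,\ T_{s_t}=0\mid\theta=k)=\mathbb E_{\mathbb Q}[\mathbb 1_EA_k(t)],\qquad E\in\mathcal F_t.$$
Thus $A_k(t)$ is the prior average, over the states, of
$$\mathbb 1\{\nu>t,\ T_{s_t}=0\}\prod_{j\le t}L_k(Y_j)^{T_{s_j}},$$
with $\nu$ computed for $\theta=k$. Clearly $\mathbb E_{\mathbb Q}A_k(t)\le1$. We show that, for large $M$,
$$\mathbb E_{\mathbb Q}A_k(t)^2\le2\qquad(t\le H). \tag{9}$$

Write the square as an average over two independent state chains $T,T'$. Let $K$ count the entries of $(T_i,T_i')$ into $(1,1)$ for $i\le H$. At most $K$ runs of $T'$ meet a run of $T$ in this range. Delete them from $T'$ to obtain $T''$.

When the indicator for $T'$ is nonzero, each deleted run contributes a likelihood factor of at most $\Gamma$. The product of the two terms being averaged is therefore at most
$$\Gamma^K\prod_{j\le t}L_k(Y_j)^{T_{s_j}+T''_{s_j}}.$$
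For fixed $T,T'$, the exponents are predictable and belong to $\{0,1\}$. The last product thus has $\mathbb Q$-mean one, and $\mathbb E_{\mathbb Q}A_k(t)^2\le\mathbb E\Gamma^K$.

From any initial state, one chain spends on average at most $(1+\epsilon_0H)/q$ of its next $H$ steps in state $1$. An entry into $(1,1)$ requires one chain to move from $0$ to $1$ at a step where the other is in state $1$. From any state of the pair, the probability of a further entry within $H$ steps is therefore at most
$$\rho=2\epsilon_0(1+\epsilon_0H)/q=O(n^3/M).$$
The strong Markov property gives $\mathbb P(K\ge j)\le\rho^j$. Since $\Gamma\rho\to0$, we have $\mathbb E\Gamma^K\le\sum_{j\geq0}(\Gamma\rho)^j\le2$. This proves (9).

*Step 2: the next $m$ samples are uninformative.* Fix $u\le H$, and abbreviate $A_k=A_k(u-1)$ and $\Lambda_k=\Lambda_k(u,u+m-1)$. Under $\mathbb Q$, the variables $\Lambda_k\mathbb 1\{\Lambda_k\le\Gamma\}$ are pairwise independent and are independent of $\mathcal F_{u-1}$. Each has mean in $[1-\kappa,1]$ and variance at most $\Gamma$. The discarded part of $\Lambda_k$ has mean at most $\kappa$. By (9),
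$$\mathbb E_{\mathbb Q}\Big|\frac1M\sum_kA_k(\Lambda_k-1)\Big|\le2\kappa+\sqrt{2\Gamma/M}=:\kappa_1 .$$

Let $\phi\in[0,1]$ be $\mathcal F_{u+m-1}$-measurable. Restricting to the event that all sequences sampled from time $u-1$ to time $u+m-1$ are normal gives
$$\mathbb E[\phi;\ \nu\ge u]\ge(1-\epsilon_0)^m\,\mathbb E_{\mathbb Q}\Big[\phi\,\frac1M\sum_kA_k\Big].$$
Consequently,
$$\mathbb E_{\mathbb Q}\Big[\phi\,\frac1M\sum_kA_k\Lambda_k\Big]\le(1-\epsilon_0)^{-m}\,\mathbb E[\phi;\ \nu\ge u]+\kappa_1. \tag{10}$$

*Step 3: counting correct decisions.* We have $\mathbb P(\sigma=H)\le\mathbb E\sigma/H$. If the decision is correct and $\sigma<H$, then some run entered at a time $u\le\sigma$ has one of the following properties.

(a) It receives at least $m$ samples along the extended path.

(b) Its likelihood ratio exceeds $\Gamma$ within its first $m$ samples.

(c) The search stops in it before time $u+m$.

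For fixed $u$, the probability of (a) is $\epsilon_0$ times the left side of (10) with $\phi=g_u\mathbb 1\{\tau\ge u\}$. Summing over $u\le H$ gives the first term of (8), plus at most $\epsilon_0H\kappa_1$.

The total probability of (b) is at most $\epsilon_0H\kappa$.

For (c), the martingale property allows $\Lambda_k(u,\tau)$ to be replaced by $\Lambda_k$. Its probability is then at most $\epsilon_0$ times the left side of (10) with $\phi=\mathbb 1\{u\le\tau<u+m\}$. These indicators sum to at most $m$, so the total is at most $2m\epsilon_0+\epsilon_0H\kappa_1$.

All the error terms vanish, because $\epsilon_0H\le n^2$. $\blacksquare$

*The search term.* Apply Lemma 1 to the numbers $d_i$ of samples actually taken from each sequence up to time $\sigma+m-1$. If sequence $i$ is first sampled at a time $u\le\sigma$, then $G(y_i)=g_u$. Hence, on every sample path,
$$\sum_{u\le\sigma}g_u\le R_m(\sigma+m).$$
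Take $H=\lfloor n^2/\epsilon_0\rfloor$, so that $1/H=o(\epsilon_0R_m)$. When $\mathsf{P_e}\le\alpha$, Lemmas 2 and 3 give
$$\mathbb E\sigma\ge(1-o(1))\Psi(a)/\epsilon_0. \tag{11}$$

*The confirmation term.* Put $\Delta=\log(1/\alpha)$. If $\Delta\le\epsilon_0^{-1/2}$, then (11) already proves the bound. Otherwise, we may assume that $\mathbb E\tau=O(\Delta^3)$, since the right side of (6) is $O(\Delta^3)$.

Let $J$ be the number of samples taken from $s_\tau$, and let $\Lambda^*$ be their likelihood ratio for $F_\theta$ against $F_0$. On $\{s_\tau=i\}$, consider the joint density of $\theta$, $T_1,\dots,T_i$ and the data. Changing $T_i$ from $1$ to $0$ divides it by at most $\Lambda^*/q$. For fixed $\delta\in(0,1/2)$, it follows that
$$\mathbb P\big(T_{s_\tau}=1,\ \Lambda^*\le e^{(1-\delta)\Delta}\big)\le e^{(1-\delta)\Delta}\alpha/q\to0.$$

The likelihood ratio of a given abnormal sequence exceeds $e^{(1-\delta)\Delta}$ within its first $(1-2\delta)\Delta/D$ samples with probability $e^{-\Omega(\Delta)}$. The expected number of sequences visited is $O(\Delta^3)$. Thus, with probability $1-o(1)$, the decision is correct and $J>(1-2\delta)\Delta/D$.

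On this event, $\sigma\le\nu\le\tau-J+m$. Since $m=o(\Delta)$ and $\sigma\le\tau$ always,
$$\mathbb E\tau\ge\mathbb E\sigma+(1-2\delta-o(1))\Delta/D.$$
Combine this with (11) and let $\delta\to0$. $\blacksquare$

## APPENDIX E. PROOF OF THEOREM 2

Use $\xi_t$, $\Lambda_k$, $\mathbb Q$ and $\mathbb P_k$ as in Appendix D, and continue rule (1) beyond $\tau$. Here $q\sim a_*/n$. Let $O_t=\pi_t/(1-\pi_t)$, so that (1) reads $qO_t<\epsilon_0$.

Fix $\eta\in(0,e^{-a_*})$. Call time $t$ *high* if
$$qO_t>(1-e^{-a_*}+\eta)\,\epsilon_0.$$
The rule explores at every time that is not high. Put $r=\lceil\epsilon_0^{-1/2}\rceil$.

**Lemma 4** *Uniformly over $v\ge0$ and $E\in\mathcal F_v$,*
$$\mathbb P(E,\ T_{s_v}=0,\ v+r\text{ is high})\le o(1)\,\mathbb P(E).$$

*Proof.* The event $\{E,\ T_{s_v}=0,\ O_v>1/\epsilon_0\}$ has probability at most $\epsilon_0\mathbb P(E)$. The conditional probability of entering a run in the next $r$ steps is at most $r\epsilon_0=o(1)$. It therefore suffices to show that $t=v+r$ is high with probability $o(1)$ under $\mathbb Q(\cdot\mid\mathcal F_v)$, uniformly on $\{O_v\le1/\epsilon_0\}$.

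Let $Z_u$ be the $\mathbb Q$-density on $\mathcal F_u$ of the measure $\mathbb P(\,\cdot\,,T_{s_u}=0)$. Then
$$Z_{u+1}=Z_u\big(1+\xi_{u+1}(qO_u-\epsilon_0)\big)\ge(1-\epsilon_0)Z_u. \tag{12}$$
Let $w_k(u)=\mathbb P(\theta=k\mid\mathcal F_u,T_{s_u}=0)$. Decomposing the event $\{T_{s_t}=1\}$ by the entry time of the current run gives
$$(1-\epsilon_0)^rO_t\le O_v\max_k\Lambda_k(v+1,t)+\epsilon_0\sum_{j=1}^r\gamma_jX_j, \tag{13}$$
where
$$\gamma_j=\xi_{t-j+1}\,\epsilon_1^{\,s_t-s_{t-j+1}}\le1,\qquad X_j=\sum_kw_k(t-j)\,\Lambda_k(t-j+1,t).$$

The number $\varrho=\mathbb E_{\mathbb Q}\sqrt{L_k(Y_1)}$ is a constant less than one. Over any block of $j$ samples, $\mathbb E_{\mathbb Q}\max_k\sqrt{\Lambda_k}\le M\varrho^j$. The first term on the right of (13) is therefore at most $\epsilon_0^2$ with probability $1-o(1)$. For a large enough constant $C$, also
$$\mathbb E_{\mathbb Q}\Big(\sum_{Cn<j\le r}X_j\Big)^{1/2}\le\sum_{j>Cn}M\varrho^j\to0 .$$

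Now consider $j\le Cn$. Each $X_j$ has mean one. With probability $1-O(1/n)$, all of them are therefore at most $n^2$. On that event $X_j=X_j'+X_j''$, where $X_j'$ collects the summands that are at most $1/n$ and $X_j''$ collects those in $(1/n,n^2]$. Put $m'=\lceil n+n^{2/3}\rceil$. Conditioning on $\mathcal F_{t-j}$ gives three estimates.

1. By a change of measure, the mean of $X_j''$ is an average of $\mathbb P_k$-probabilities that $\log\Lambda_k(1,j)$ lies in an interval of length $3\log n$. The variance of $\log L_k$ is positive, since $F_k\ne F_0$. By the Berry–Esseen theorem, this mean is $O(\log n/\sqrt j)$.

2. The variable $X_j'$ has mean at most one. By pairwise independence, its variance is at most $1/n$. Hence $\mathbb E_{\mathbb Q}(X_j'-1)_+\le n^{-1/2}$.

3. Suppose that $m'<j\le Cn$. The indices with $w_k\le1/(Mn)$ contribute at most $1/n$ to the mean of $X_j'$. The others contribute at most $\max_k\mathbb P_k(\Lambda_k(1,j)\le M)$, which is $O(n^{-1/3})$ by Chebyshev's inequality.

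The nonzero $\gamma_j$ with $j\le m'$ have distinct exponents in $\{0,\dots,m'-1\}$. Their sum is thus at most $(1-\epsilon_1^{m'})/q$. By the three estimates and Markov's inequality, with probability $1-o(1)$,
$$\sum_{j\le r}\gamma_jX_j\le\frac{1-\epsilon_1^{m'}}q+n^{3/4}=\frac{1-e^{-a_*}+o(1)}{q}.$$
Together with (13), this proves the lemma. $\blacksquare$

*Part (i).* We may assume that $\mathbb E\tau<\infty$. Use $m$, $\sigma$ and $g_u$ from Appendix D with $H=\lfloor K/\epsilon_0\rfloor$, where $K$ is a fixed constant.

A high time $t\le\sigma+m$ either satisfies $t\le r$ or equals $v+r$ for some $v\le\sigma$. By Lemma 4, the expected number of the latter with $T_{s_v}=0$ is $o(H)$. Each run receives at most $m$ samples up to time $\sigma$, so the expected number with $T_{s_v}=1$ is at most $m\epsilon_0H$. Altogether, the expected number of high times up to $\sigma+m$ is $o(1/\epsilon_0)$.

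If the rule chooses observation at $j$ of the times $u,\dots,u+m-2$, then
$$g_u\le\epsilon_1^{m-1-j}\le\epsilon_1^{m-1}+qj.$$
Since $qm=O(1)$, summing over $u$ gives
$$\mathbb E\sum_{u\le\sigma}g_u\le(e^{-a_*}+o(1))\,\mathbb E\sigma+o(1/\epsilon_0).$$
Lemma 3 now yields $1-o(1)\le\epsilon_0(e^{-a_*}+1/K+o(1))\,\mathbb E\tau$. Let $K\to\infty$.

*Part (ii).* We first bound the time spent in runs. Under rule (1), equation (12) shows that $Z_t$ is nonincreasing. During a run entered at time $u$, it follows that
$$O_t\ge\epsilon_0\,w_\theta(u-1)\,\epsilon_1^{\,t-u}\,\Lambda_\theta(u,t).$$
The logarithm of the right side is a random walk with drift $D+\log\epsilon_1$, which is at least $D/2$ for large $M$. The search stops once $O_t\ge1/\alpha$.

Given $\mathcal F_{u-1}$ and entry at $u$, the law of $\theta$ is $w(u-1)$. The conditional mean of $\log(1/w_\theta(u-1))$ is thus an entropy, which is at most $\log M$. By Lorden's bound, the expected time spent in the run before leaving it or stopping is $O(\log(1/(\alpha\epsilon_0)))=o(1/\epsilon_0)$.

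Let $\tau'$ be $\tau$ truncated at any fixed time. The expected number of runs entered by time $\tau'$ is at most $\epsilon_0\mathbb E\tau'$. Hence the expected number of abnormal samples by that time is $o(1)\mathbb E\tau'$. By Lemma 4, the expected number of high times up to $\tau'$ is at most $r+o(1)\mathbb E\tau'$.

Finally,
$$\mathbb E[\pi_{t+1}\mid\mathcal F_t]-\pi_t=\xi_{t+1}(1-\pi_t)(\epsilon_0-qO_t).$$
Under rule (1), this drift is nonnegative. At every time that is not high, it is at least $(1-o(1))\epsilon_0(e^{-a_*}-\eta)$. Optional stopping gives
$$1\ge(1-o(1))\,\epsilon_0\,(e^{-a_*}-\eta)\big((1-o(1))\mathbb E\tau'-r-1\big),$$
uniformly in the truncation.

Remove the truncation and let $\eta\to0$ to obtain $\mathbb E\tau\le(1+o(1))e^{a_*}/\epsilon_0$. In particular, $\tau$ is finite almost surely, and $\mathsf{P_e}=\mathbb E(1-\pi_\tau)\le\alpha$. Part (i) supplies the matching lower bound. $\blacksquare$
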